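# A SHORT PROOF OF THE MEAN SQUARE ERROR BOUND FOR MONTE CARLO ESTIMATORS FROM PROBABILISTIC ODE INTEGRATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the bound of Abdulle and Garegnani [1] on the mean square error (MSE) of Monte Carlo averages computed with a randomly perturbed integrator for ordinary differential equations (ODEs). The numerical error solves an integral equation in which the noise enters as a plain sum. Taking the $L^2$ norm of this equation controls the variance, and taking its expectation controls the bias. No earlier convergence theorem is used.

**1. Introduction.** The probabilistic integrator of Conrad et al. [4] adds a centred perturbation with variance of order $h^{2p+1}$ to each step of a deterministic method of order $q$. The main result of [1], Theorem 3.3 there, bounds the MSE of an average over $M$ trajectories by

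$$C_1h^{2\min\{2p,q\}}+C_2M^{-1}(\operatorname{Var}U_0+h^{2p}).$$

The proof in [1] treats the variance by a recursion, under a stability assumption on the numerical flow, and takes the bias from the weak convergence theorem [4, Theorem 2.4]. The closest later argument is in [2, Sections 3–5], written for random time steps, where the bound follows from separate theorems on weak and mean square convergence. Both routes rest on the same mechanism for the bias. The weak error of one step is expanded and then propagated by the Markov operator of the scheme, which requires uniform bounds on derivatives of the test function composed with the exact flow. The works [7, 8] weaken the assumptions of [4], but concern strong errors, which do not give the rate $h^{\min\{2p,q\}}$ when $p<q$.

In this work a single identity replaces both the weak error analysis and the variance or mean square recursion. We use no Markov property, no derivative of a flow map and no stability assumption on the numerical method.

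The ingredients are classical. Comparing a perturbed path with an ODE through an integral equation and Gronwall's lemma is standard for small random perturbations [6, Chapter 2] and for Markov chains [5, Section 4]. Expansion about the unperturbed path also appears in [6, Chapter 2], and estimates on the first two moments replace operator methods for mean-field limits in [3]. Our contribution is to observe that, after a suitable interpolation of the numerical solution, these ideas prove the whole theorem in a few lines.

Section 2 fixes the setting, and Section 3 contains the proof. Section 4 shows that two conditions left implicit in [1] cannot be dropped.

**2. The probabilistic integrator.** Let $\Phi_t$ be the flow of the ODE

$$u'(t)=f(u(t)),\quad t\in(0,T],\qquad u(0)=u_0,\tag{1}$$

in $\mathbb R^d$. For $h=T/N$ and $t_k=kh$, a one-step method, given by a measurable map $\Psi_h$, is randomized as

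$$U_{k+1}=\Psi_h(U_k)+\xi_k,\qquad U_0=u_0.\tag{2}$$

The initial condition is either deterministic, or square integrable and independent of the sequence $(\xi_k)$. We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$ and $\operatorname{Var}X=\|X-\mathbb EX\|^2$. The exponents $p,q>0$ and the constants $\sigma,K$ below do not depend on $h$.

*Assumption 2.1.* The perturbations satisfy $\mathbb E\,\xi_k=0$, $\ \mathbb E|\xi_k|^2\le\sigma^2h^{2p+1}$, and $\mathbb E\,\xi_j^T\xi_k=0$ for $j\ne k$.

*Assumption 2.2.* The function $f$ is globally Lipschitz and of class $\mathcal C^2$, and $\sup_x|\Psi_h(x)-\Phi_h(x)|\le Kh^{q+1}$.

*Assumption 2.3.* The test function $\varphi\colon\mathbb R^d\to\mathbb R$ is globally Lipschitz and of class $\mathcal C^2$. If $u_0$ is random with unbounded support, the second derivatives of $f$ and $\varphi$ are bounded.

*Remark 2.4.* This setting contains that of [1]. There the noise is i.i.d. with second moment matrix $Qh^{2p+1}$, and $\varphi$ is smooth and Lipschitz. The hypotheses behind [1, (13)] include the same local error bound and a smooth $f$ with bounded derivatives. The zero mean of the noise belongs to the definition of the method in [4] and is used in [1, (19)]. The second sentence of Assumption 2.3 is void for deterministic or bounded $u_0$. For unbounded $u_0$ it asks less than the theorem of [4] on which [1] relies, where all derivatives of $f$ and $\varphi$ are bounded.

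Let $L$ be a Lipschitz constant for both $f$ and $\varphi$. We use Gronwall's lemma in its basic form: if $y\ge0$ is bounded and measurable on $[0,T]$ and $y(t)\le a+L\int_0^ty(s)\,\mathrm ds$ for all $t$, then $y(t)\le a\exp(Lt)$. In particular, $\Phi_t$ has Lipschitz constant $\exp(Lt)$.

**3. Mean square error of Monte Carlo estimators.** Given independent copies $U_N^{(1)},\dots,U_N^{(M)}$ of $U_N$, we estimate $Z=\mathbb E\,\varphi(u(T))$ by $\hat Z=M^{-1}\sum_{i=1}^M\varphi(U_N^{(i)})$. As in [1, (13)–(14)], the quantity to be bounded is

$$\operatorname{MSE}(\hat Z)=\mathbb E(\hat Z-Z)^2=\big(\mathbb E\,\varphi(U_N)-Z\big)^2+M^{-1}\operatorname{Var}\varphi(U_N).\tag{3}$$

Let $S$ be the set of points visited during $[0,T]$ by exact solutions starting in the support of $u_0$. There is a constant $B$ such that, for $g=f$ and for $g=\varphi$,

$$|g(x+y)-g(x)-g'(x)y|\le B|y|^2,\qquad x\in S,\ y\in\mathbb R^d.$$

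For $|y|\le1$ this is Taylor's formula, since either $S$ or $g''$ is bounded. For $|y|>1$ the left side is at most $2L|y|\le2L|y|^2$. Hence, for any fixed $x\in S$ and any square integrable random vector $Y$,

$$|\mathbb E\,g(x+Y)-g(x)|\le L\,|\mathbb EY|+B\,\|Y\|^2.\tag{4}$$

From now on, $C$ denotes constants depending only on $T,p,q,\sigma,K,L,B$. Since $h\le T$, a higher power of $h$ can always be absorbed into a lower one.

**LEMMA 3.1.** *Let Assumptions 2.1–2.3 hold, and fix $u_0$ at any point of its support. Then*

$$\|U_N-u(T)\|\le C(h^p+h^q),\qquad|\mathbb E\,U_N-u(T)|\le C(h^{2p}+h^q).$$

*Proof.* Interpolate with the exact flow, setting $U(t)=\Phi_{t-t_k}(U_k)$ on $[t_k,t_{k+1})$ and $U(T)=U_N$. This path solves the ODE between grid points, and at $t_{k+1}$ it jumps by $\xi_k+\tau_k$, where $\tau_k=\Psi_h(U_k)-\Phi_h(U_k)$. The error $e=U-u$ therefore satisfies

$$e(t)=\int_0^t\big(f(U(s))-f(u(s))\big)\,\mathrm ds+\sum_{t_{k+1}\le t}\xi_k+\sum_{t_{k+1}\le t}\tau_k.\tag{5}$$

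The first sum has mean zero and, its terms being orthogonal, $L^2$ norm at most $\sigma\sqrt T\,h^p$. The second sum is bounded pathwise by $KTh^q$. Moreover, $\|e(t)\|$ is bounded on $[0,T]$, as Gronwall's lemma requires, because the Lipschitz bound on the flow gives $|e(t)|\le\exp(LT)\sum_k|\xi_k+\tau_k|$.

Taking the $L^2$ norm of (5) gives

$$\|e(t)\|\le L\int_0^t\|e(s)\|\,\mathrm ds+\sigma\sqrt T\,h^p+KTh^q,$$

so $\|e(t)\|\le C(h^p+h^q)$ on $[0,T]$ by Gronwall's lemma.

Taking instead the expectation of (5) removes the noise term. By (4) with $g=f$, $x=u(s)$ and $Y=e(s)$,

$$|\mathbb E\,e(t)|\le L\int_0^t|\mathbb E\,e(s)|\,\mathrm ds+BT\sup_{s\le T}\|e(s)\|^2+KTh^q,$$

so $|\mathbb E\,e(t)|\le C(h^{2p}+h^q)$ in the same way. Setting $t=T$ concludes the proof. $\square$

The main theorem of [1] now follows from a second use of (4).

**THEOREM 3.2.** *Under Assumptions 2.1–2.3, there are constants $C_1,C_2$, independent of $h$ and $M$, such that*

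$$\operatorname{MSE}(\hat Z)\le C_1h^{2\min\{2p,q\}}+C_2M^{-1}\big(\operatorname{Var}U_0+h^{2p}\big).\tag{6}$$

*Proof.* Let $D=\varphi(U_N)-\varphi(u(T))$. For fixed $u_0$, Lemma 3.1, the Lipschitz continuity of $\varphi$ and (4) with $g=\varphi$ give

$$\|D\|\le C(h^p+h^q),\qquad|\mathbb ED|\le C(h^{2p}+h^q).$$

If $u_0$ is random, it is independent of the noise, so both bounds persist after integration over its law. The second one bounds the squared bias in (3) by $Ch^{2\min\{2p,q\}}$.

A variance is at most the mean square distance to any constant. Choosing the constant $\varphi(\Phi_T(\mathbb Eu_0))$, we obtain

$$\operatorname{Var}\varphi(U_N)\le\big(\|D\|+L\exp(LT)\,\|u_0-\mathbb Eu_0\|\big)^2\le C\big(h^{2p}+h^{2q}+\operatorname{Var}U_0\big).$$

We insert this in (3) and absorb $M^{-1}h^{2q}\le h^{2q}$ into the first term of (6). $\square$

*Remark 3.3.* The proof holds in every dimension, whereas [1, Lemma 3.2] is stated for scalar equations. The perturbations need not be Gaussian, identically distributed or independent, so $(U_k)$ need not be a Markov chain.

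**4. Necessity of the implicit conditions.** The following examples justify the reading of [1] given in Remark 2.4, and play no role in the proof. In both we take $d=T=1$, $f=0$, $p=2$ and the classical Runge–Kutta method, so that $q=4$ and $\Psi_h$ is the identity. Letting $M\to\infty$ in (6) then forces the bias to be $\mathcal O(h^4)$.

*Example 4.1 (the zero mean cannot be dropped).* Let $u_0=0$, $\varphi(x)=x$ and $\xi_k=h^{5/2}$. Then $\mathbb E\,\xi_k^2=h^{2p+1}$, but the bias is $h^{3/2}$.

*Example 4.2 (for unbounded $u_0$, a smooth Lipschitz $\varphi$ is not enough).* Let $\mathbb P(u_0=n)=2^{-n}$ for $n\ge1$, and let the $\xi_k$ be i.i.d. with law $\mathcal N(0,h^5)$. Then $U_N$ has the law of $u_0+h^2G$, where $G$ is standard normal and independent of $u_0$. Take a smooth $b\ge0$ supported in $[-1,1]$ with $b(0)=1$, and choose $\varphi$ with

$$\varphi''(x)=\sum_{n\ge1}2^n\,b\big(4^n(x-n)\big).$$

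This function is smooth, nonnegative and integrable, so $\varphi$ is smooth, convex and Lipschitz. Since $\mathbb E\,\varphi'(u_0)G=0$,

$$\frac{\mathbb E\,\varphi(U_N)-Z}{h^4}=\mathbb E\,\frac{\varphi(u_0+h^2G)-\varphi(u_0)-\varphi'(u_0)h^2G}{h^4}.$$

The integrand is nonnegative and tends to $\varphi''(u_0)G^2/2$ as $h\to0$. This limit has expectation $\frac12\sum_n2^{-n}2^n=\infty$. By Fatou's lemma the bias is not $\mathcal O(h^4)$.

**5. Conclusion.** We obtained the MSE bound of [1] from the identity (5), Taylor's formula and Gronwall's lemma. The argument also explains the two exponents attached to the noise. The accumulated perturbations have size $h^p$ and mean zero, so they affect the fluctuations at order $h^p$, and reach the bias only through a quadratic remainder, at order $h^{2p}$.

**REFERENCES**

[1] A. ABDULLE AND G. GAREGNANI, *Convergence properties of Monte Carlo estimators drawn from probabilistic integrators of ordinary differential equations*, manuscript, École Polytechnique Fédérale de Lausanne.

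[2] A. ABDULLE AND G. GAREGNANI, *Random time step probabilistic methods for uncertainty quantification in chaotic and geometric numerical integration*, Stat. Comput., 30 (2020). Numbering as in arXiv:1801.01340.

[3] B. ARMBRUSTER, *A simple and general proof for the convergence of Markov processes to their mean-field limits*, arXiv:1602.05224, (2016).

[4] P. R. CONRAD, M. GIROLAMI, S. SÄRKKÄ, A. STUART, AND K. ZYGALAKIS, *Statistical analysis of differential equations: introducing probability measures on numerical solutions*, Stat. Comput., 27 (2017). Numbering as in arXiv:1506.04592.

[5] R. W. R. DARLING AND J. R. NORRIS, *Differential equation approximations for Markov chains*, Probab. Surv., 5 (2008), arXiv:0710.3269.

[6] M. I. FREIDLIN AND A. D. WENTZELL, *Random Perturbations of Dynamical Systems*, Springer-Verlag, New York, 1984.

[7] H. C. LIE, M. STAHN, AND T. J. SULLIVAN, *Randomised one-step time integration methods for deterministic operator differential equations*, Calcolo, 59 (2022), arXiv:2103.16506.

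[8] H. C. LIE, A. M. STUART, AND T. J. SULLIVAN, *Strong convergence rates of probabilistic integrators for ordinary differential equations*, Stat. Comput., 29 (2019), arXiv:1703.03680.
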